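\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\numberwithin{equation}{section}

\begin{document}

\title[Weak phase retrieval by comparing two coordinates]{Classifying weak phase retrieval\\ by comparing two coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{42C15}
\keywords{Real Hilbert frames, phase retrieval, weak phase retrieval.}

\begin{abstract}
We give a short proof of the Casazza--Akrami classification of weak phase retrieval in $\RR^n$. It works directly from the definition, using one identity and a comparison of signs at two coordinates. Norms, orthogonality and auxiliary lemmas are not needed. The two other principal results of their paper then take a few lines each: (1) a family of $2n-2$ vectors doing weak phase retrieval contains no canonical basis vector; (2) such families are not dense, and in fact lie in the zero set of a non-zero polynomial. The method also applies to arbitrary quadratic measurements and to $\CC^n$.
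\end{abstract}

\maketitle

\section{Introduction}

Frames go back to the work of Duffin and Schaeffer \cite{DS}. Balan, Casazza and Edidin \cite{BCE} asked when the absolute values of the frame coefficients of a vector determine it up to a global phase, and this is now known as phase retrieval for frames. Weak phase retrieval, introduced in \cite{BCNT} and studied further in \cite{BCGJT,ACRHD,AAK}, asks for less. Two real vectors with the same measurements need only have matching signs, up to a global sign, on the coordinates where neither vanishes.

The main theorem of Casazza and Akrami \cite[Theorem 8]{CA} says that this condition on signs forces a condition on sizes: on those coordinates the ratio of the two vectors takes only values $a$ and $1/a$. Their proof, the only one we know of, builds an orthogonal pair from the given vectors, applies two earlier results on disjoint supports, and separates three cases. We replace all of this by one observation. If $x$ and $y$ have the same measurements, so do $x-ty$ and $y-tx$, and a number $t$ lying between two coordinate ratios produces a conflict of signs.

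Section 2 fixes notation. Section 3 defines weak phase retrieval and describes the earlier work. Section 4 contains the new proof, which quotes no other result. In Sections 5 and 6 we deduce the theorems of \cite{CA} on canonical basis vectors and on density, and we correct the range of the latter. Section 7 treats other measurements and the complex case.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The $j$-th coordinate of a vector $x$ is $x(j)$, and $\{e_j\}_{j=1}^n$ is the canonical basis of $\RR^n$. Vectors $x,y$ are \textbf{disjointly supported} if $x(j)y(j)=0$ for all $j$. A finite family in $\RR^n$ is a \textbf{frame} if it spans $\RR^n$, and it is \textbf{full spark} if any $n$ of its members are linearly independent.

\begin{definition}
Given a family $\{x_i\}_{i=1}^m$, we write $x\sim y$ when
\[
|\langle x,x_i\rangle|=|\langle y,x_i\rangle|\quad\text{for all } i\in[m].
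\]
A family in $\RR^n$ does \textbf{phase retrieval} if $x\sim y$ implies $x=\pm y$.
\end{definition}

\section{Weak Phase Retrieval}

\begin{definition}[\cite{BCNT}]
Vectors $x,y\in\RR^n$ \textbf{weakly have the same phase} if, for some $\theta=\pm1$, we have $\operatorname{sgn}x(j)=\theta\operatorname{sgn}y(j)$ whenever $x(j)y(j)\ne0$. Equivalently, the products $x(j)y(j)$ are all $\ge0$ or all $\le0$. A family does \textbf{weak phase retrieval} if $x\sim y$ implies that $x$ and $y$ weakly have the same phase.
\end{definition}

The proof of the classification in \cite{CA} rests on the next two results. We state them for comparison and do not use them.

\begin{lemma}[{\cite[Lemma 3.4]{BCGJT}}]\label{L:old}
Orthogonal vectors that weakly have the same phase are disjointly supported.
\end{lemma}

\begin{theorem}[{\cite[Section 7]{ACRHD}, \cite[Theorem 2]{CA}}]\label{T:old}
Let $\{x_i\}_{i=1}^m$ do weak phase retrieval in $\RR^n$, and let $I\subset[m]$. If $u,v$ are unit vectors with $u\perp x_i$ for $i\in I$ and $v\perp x_i$ for $i\notin I$, then $u+v$ and $u-v$ are disjointly supported.
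\end{theorem}

Given $x\sim y$, that proof first settles the cases $x=\pm y$ and $x\perp y$. In the remaining case it splits $[m]$ according to the signs of the measurements, applies Theorem \ref{T:old} to the vectors $(x\pm y)/\|x\pm y\|$, and solves for $a$ in terms of $\|x+y\|$ and $\|x-y\|$.

Both ingredients of our argument have been used for other purposes. Up to scaling, the pairs $x-ty$, $y-tx$ occur in the proof of \cite[Theorem 4.6]{BCGJT} on weak phaseless reconstruction. They also occur in the proof of \cite[Theorem 2.1]{AAFG} on stability, where the parameter is chosen to make the pair orthogonal. A parameter between two coordinate ratios is chosen in the proof of \cite[Theorem 3.3]{AAK}, to show that a family does phase retrieval if all its invertible images do weak phase retrieval. What we add is that making such a choice within the pairs $x-ty$, $y-tx$ gives the whole classification at once.

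\section{Classifying Weak Phase Retrieval}

The following is \cite[Theorem 8]{CA}. The $x_i$ are assumed there to be non-zero, which is not needed.

\begin{theorem}\label{T:main}
For vectors $\{x_i\}_{i=1}^m$ in $\RR^n$, the following are equivalent:
\begin{enumerate}
\item $\{x_i\}_{i=1}^m$ does weak phase retrieval.
\item Whenever $x\sim y$, there are a number $a\neq0$ and a partition of $[n]$ into possibly empty sets $I_1,\dots,I_5$ such that
\begin{enumerate}
\item $x(j)\ne0=y(j)$ on $I_1$;
\item $x(j)=0\ne y(j)$ on $I_2$;
\item $x(j)=0=y(j)$ on $I_3$;
\item $x(j)=a\,y(j)$ on $I_4$;
\item $x(j)=\frac1a\,y(j)$ on $I_5$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
$(2)\Rightarrow(1)$: Every non-zero product $x(j)y(j)$ has the sign of $a$.

\medskip
$(1)\Rightarrow(2)$: Let $x\sim y$. Putting $\alpha=\langle x,x_i\rangle$ and $\beta=\langle y,x_i\rangle$ in the identity
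\begin{equation}\label{E:identity}
(\alpha-t\beta)^2-(\beta-t\alpha)^2=(1-t^2)(\alpha^2-\beta^2)
\end{equation}
shows that $x-ty\sim y-tx$ for every real $t$.

Let $I_1,I_2,I_3$ be the sets of all $j$ satisfying (a), (b), (c), respectively. For $j\notin I_3$, the numbers $x(j),y(j)$ are, in some order, $c_j$ and $r_jc_j$ with $c_j\ne0$ and $|r_j|\le1$. In either order,
\begin{equation}\label{E:product}
(x-ty)(j)\,(y-tx)(j)=c_j^2\,(1-tr_j)\,(r_j-t),
\end{equation}
and for $|t|<1$ this has the sign of $r_j-t$. If $r_j<r_k$, then any $t\in(r_j,r_k)$ makes the product negative at $j$ and positive at $k$, contradicting (1). So all the $r_j$ are equal to one number $r\in[-1,1]$.

If $r=0$, then $I_1,I_2,I_3$ cover $[n]$, and any $a\neq 0$ will do. If $r\ne0$, every remaining $j$ satisfies (d) or (e) with $a=r$.
\end{proof}

\begin{remark}\label{R:r}
With $c_j=0$ on $I_3$, the proof gives the classification in a more compact form. A family does weak phase retrieval if and only if, whenever $x\sim y$, there is an $r\in[-1,1]$ such that for every $j$ the numbers $x(j),y(j)$ are, in some order, of the form $c_j$ and $rc_j$.
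\end{remark}

\begin{example}
Every $r\in[-1,1]$ occurs. For the frame $\{(1,1),(1,-1)\}$, the relation $x\sim y$ means that $y=\pm(x(1),x(2))$ or $y=\pm(x(2),x(1))$. So this frame does weak phase retrieval, and $(1,r)\sim(r,1)$.
\end{example}

\begin{example}
When two ratios differ, the proof exhibits the failure of weak phase retrieval. For the frame $\{(1,0),(1,1)\}$, take $x=(2,-1)$ and $y=(2,-3)$. Then $x\sim y$ and the signs agree, but $r_1=1$ and $r_2=\frac13$. With $t=\frac12$ we obtain $(1,\frac12)\sim(1,-\frac52)$, and these vectors do not weakly have the same phase.
\end{example}

\section{Frames Containing a Canonical Basis Vector}

We begin by recovering Theorem \ref{T:old} from the classification. It is the case $\|u\|=\|v\|=1$ of the next statement, since then $\lambda=1$.

\begin{corollary}\label{C:normals}
Let $\{x_i\}_{i=1}^m$ do weak phase retrieval in $\RR^n$, and let $I\subset[m]$. If $u,v$ are non-zero vectors with $u\perp x_i$ for $i\in I$ and $v\perp x_i$ for $i\notin I$, then there is a $\lambda>0$ with $|u(j)|=\lambda|v(j)|$ for all $j$.
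\end{corollary}

\begin{proof}
We have $u+v\sim u-v$. Remark \ref{R:r}, applied to this pair, gives
\[
2|u(j)|=(1+r)|c_j|,\qquad 2|v(j)|=(1-r)|c_j|.
\]
Since $u,v\ne0$, we have $|r|<1$. Take $\lambda=(1+r)/(1-r)$.
\end{proof}

The next theorem is \cite[Theorem 5]{CA}. The proof there also needs the result of \cite{BCGJT} that $2n-2$ vectors doing weak phase retrieval are full spark. Ours does not.

\begin{theorem}
Let $n\ge2$. If one of the vectors $\{x_i\}_{i=1}^{2n-2}$ in $\RR^n$ is a canonical basis vector, then the family fails weak phase retrieval.
\end{theorem}

\begin{proof}
Suppose that the family does weak phase retrieval and that $x_1=e_l$. Choose non-zero vectors $u\perp\{x_i\}_{i=1}^{n-1}$ and $v\perp\{x_i\}_{i=n}^{2n-2}$. Then $u(l)=0$, so $v(l)=0$ by Corollary \ref{C:normals}. That is, $v\perp x_1$ as well.

Pick $k$ with $v(k)\ne0$, and let $I=\{i:2\le i\le n-1\}$. Choose $w\ne0$ orthogonal to the $n-1$ vectors $e_k$ and $x_i$, $i\in I$. Corollary \ref{C:normals} applies to $w$, $v$ and $I$, yet $w(k)=0\ne v(k)$. This is a contradiction.
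\end{proof}

\section{Weak Phase Retrievable Frames of $2n-2$ Vectors are Nowhere Dense}

We regard a family of $m$ vectors in $\RR^n$ as a point of $\RR^{nm}$. For $m\ge n$ the frames form a non-empty open subset. Non-density for $m=2n-2$ was posed in \cite[Problem 9.1]{ACRHD} and is treated in \cite[Theorem 6]{CA} by perturbation estimates for hyperplanes and bases. One polynomial gives a stronger conclusion.

\begin{theorem}
Let $n\ge2$. The families $\{x_i\}_{i=1}^{2n-2}$ doing weak phase retrieval in $\RR^n$ lie in the zero set of a non-zero polynomial. Hence they form a nowhere dense set of measure zero, and they are not dense among the frames of $2n-2$ vectors.
\end{theorem}

\begin{proof}
Define $u,v\in\RR^n$ by
\[
u(j)=\det(x_1,\dots,x_{n-1},e_j),\qquad v(j)=\det(x_n,\dots,x_{2n-2},e_j).
\]
Then $u\perp\{x_i\}_{i=1}^{n-1}$ and $v\perp\{x_i\}_{i=n}^{2n-2}$, and
\[
F=u(1)^2v(2)^2-u(2)^2v(1)^2
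\]
is a polynomial in the entries of the $x_i$. If the family does weak phase retrieval, then $F=0$. This is clear when $u$ or $v$ is zero, and otherwise it follows from Corollary \ref{C:normals}. On the other hand, if the first $n-1$ vectors are $\{e_j\}_{j\ne1}$ and the last $n-1$ are $\{e_j\}_{j\ne2}$, then $u=\pm e_1$, $v=\pm e_2$ and $F=1$.
\end{proof}

\begin{remark}
In \cite[Theorem 6]{CA}, non-density is stated for every $m\ge2n-2$. For $m\ge2n-1$ it is false, because generic frames then do phase retrieval \cite{BCE}. Indeed, if $x\sim y$, then one of $x-y$, $x+y$ is orthogonal to at least $n$ of the $x_i$. For a full spark family this forces $x=\pm y$, and full spark families are dense. The reduction to $m=2n-2$ by repeating vectors fails because the copies can be perturbed independently.
\end{remark}

\section{Other Measurements and the Complex Case}

The proof of Theorem \ref{T:main} never sums over the coordinates, so it needs neither finite dimension nor an inner product. Let $V$ be any vector space of real functions on a set, and let $x\sim y$ mean that $Q(x)=Q(y)$ for all $Q$ in a given family of quadratic forms on $V$. In place of \eqref{E:identity} we have
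\[
Q(x-ty)-Q(y-tx)=(1-t^2)\bigl(Q(x)-Q(y)\bigr),
\]
and the rest of the proof is unchanged. Taking $Q(x)=\|P_ix\|^2$ for orthogonal projections $P_i$, we see in particular that Theorem \ref{T:main} holds for weak phase retrieval by projections, as defined in \cite{ACRHD}.

In $\CC^n$, vectors $x,y$ weakly have the same phase if the non-zero products $x(j)\overline{y(j)}$ all have the same argument. Equivalent conditions for weak phase retrieval in this setting are asked for in \cite{AAK}. Our argument gives one, with the closed unit disc in place of $[-1,1]$.

\begin{theorem}
For vectors $\{x_i\}_{i=1}^m$ in $\CC^n$, the following are equivalent:
\begin{enumerate}
\item $\{x_i\}_{i=1}^m$ does weak phase retrieval.
\item Whenever $x\sim y$, there is an $r\in\CC$ with $|r|\le1$ such that, for each $j$, either $x(j)=r\,y(j)$ or $y(j)=\bar r\,x(j)$.
\end{enumerate}
\end{theorem}

\begin{proof}
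$(2)\Rightarrow(1)$: Each product $x(j)\overline{y(j)}$ is a non-negative multiple of $r$.

\medskip
$(1)\Rightarrow(2)$: Let $x\sim y$. Since
\[
|\alpha-t\beta|^2-|\beta-\bar t\alpha|^2=(1-|t|^2)(|\alpha|^2-|\beta|^2),
\]
we have $x-ty\sim y-\bar tx$ for all $t\in\CC$. For each $j$ with $c_j=\max\{|x(j)|,|y(j)|\}>0$, choose $r_j$ with $|r_j|\le1$ such that $x(j)=r_jy(j)$ or $y(j)=\bar r_jx(j)$. For $|t|<1$ put $\varphi_t(z)=(z-t)/(1-\bar tz)$. In place of \eqref{E:product} we get
\[
(x-ty)(j)\,\overline{(y-\bar tx)(j)}=c_j^2(1-t\bar r_j)(r_j-t)=c_j^2\,|1-\bar tr_j|^2\,\varphi_t(r_j).
\]
Suppose $r_j\ne r_k$, and take $t$ strictly between them on the hyperbolic geodesic of the disc that joins them (its endpoints may lie on the unit circle). The disc automorphism $\varphi_t$ sends $t$ to $0$ and this geodesic into a diameter. So $\varphi_t(r_j)$ and $\varphi_t(r_k)$ are non-zero and lie on opposite rays from $0$, contradicting (1). Hence all the $r_j$ are equal.
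\end{proof}

\end{document}
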